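\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\Sb}{\overline S}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}

\title{The Translation-Invariant Limit of Scattering Networks\\
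and Mallat's Convergence Conjecture for Generic Analytic Wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study wavelet scattering networks as the pooling window grows to infinity. Mallat normalized their output by the response to a Dirac impulse. He conjectured a condition under which the normalized output converges in norm, retains the energy of the input, and reproduces the limiting scattering distance. For every wavelet with moderate polynomial decay, we first identify this distance as a Hellinger distance between measures on paths. All three conclusions follow, on the whole of $L^2$, once an arbitrarily small singular measure is added to the normalization. We then show that generic wavelets need no such correction. The conjectured condition holds for every square-integrable input (i) for a Baire-generic phase response, with the magnitude response prescribed, and (ii) for a generic analytic perturbation, with real Fourier transform, of the cubic spline wavelet used by Mallat.
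\end{abstract}

\section{Introduction}
Convolutional networks obtain translation invariance by pooling over large spatial windows. One would like to know which representation, and which metric on signals, remains when the invariance becomes exact. Scattering networks \cite{Mallat,BM} were introduced as a model in which this question can be made precise. They alternate wavelet convolutions with the modulus nonlinearity, and average the signal at every node over a window of size $2^J$.

For fixed $J$, much is known about these networks. The decay of energy across layers is studied in \cite{Waldspurger,WGB,FG}, and norm preservation has recently been freed from the admissibility condition of \cite{Mallat} by Getter \cite{Getter}. The limit $J\to\infty$ is harder, because the energy moves to ever longer paths. Mallat defined a limit on the space of infinite paths by normalizing with the response to a Dirac impulse. He showed that the convergence is strong, preserves the norm, and yields the limiting scattering distance, provided that along most paths the response to the input aligns with the response to the impulse. That this alignment takes place is the convergence clause of \cite[Conjecture~3.8]{Mallat}. Getter and Trapasso \cite{GT} treat the other clause of the conjecture, on continuity in the path variable, and leave this one unaddressed. One difficulty is that the analytic wavelets of \cite{Mallat} cannot decay exponentially. The cubic spline example decays like $|x|^{-5}$.

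We obtain two sets of results. The first holds for all wavelets with polynomial decay of a fixed order, which in dimensions $d\le3$ is no more than Mallat assumes. We prove that the scattering distance between any two square-integrable signals converges to the Hellinger distance between their energy distributions on paths. This gives an unconditional construction of the translation-invariant limit (Theorem~\ref{thm:limit}). We also show that Mallat's sufficient condition is necessary (Theorem~\ref{thm:defect}). The second result proves the condition itself, for all inputs simultaneously, for generic wavelets (Theorem~\ref{thm:generic}). The genericity is within families that keep the frequency support fixed, so the theorem applies to exactly analytic wavelets. We do not decide the conjecture for an individually prescribed wavelet. In particular, we prove it for wavelets arbitrarily close to the cubic spline and with the same magnitude response, but not for the spline itself.

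Both results rest on a dichotomy: along almost every path, two responses either align or one of them becomes exponentially smaller than the other. The path measures and the use of commutators come from \cite{Mallat}. The martingale approach to alignment is analogous to the purification of quantum trajectories \cite{MK}, and we control localization by a drift inequality in the sense of \cite{MT}. For genericity we lower an upper semicontinuous quantity by small perturbations, a scheme familiar from the theory of Lyapunov exponents \cite{Bochi}. Our perturbation adds a faint, distant echo to the wavelet, which takes over on the paths where the impulse response dies out.

Section~\ref{sec:limit} proves the dichotomy and constructs the limit. Section~\ref{sec:generic} applies the dichotomy to the conjecture. Appendix~\ref{app} supplies two estimates for nonnegative signals.

\paragraph{Notation.}
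Signals are real-valued. The norm and inner product of $L^2=L^2(\R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\wh f(\omega)=\int f(x)e^{-i\omega\cdot x}\,dx$. We set $\dist(f,\R_+h)=\min_{c\ge0}\|f-ch\|$. Constants $C,c>0$ may change from line to line and may depend on the filters and on fixed exponents. Quotients with denominator zero are read as zero. For finite measures $\alpha,\beta$, we write $H(\alpha,\beta)^2=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$ for the squared Hellinger distance. A subset of a complete metric space is \emph{residual} if it contains a dense $G_\delta$ set.

\section{The limit of scattering networks with polynomially decaying wavelets}\label{sec:limit}
We regard the energy of a signal as a measure on paths and follow two signals along a random path. After setting up this description, we estimate how the signals spread in space. These estimates lead to the dichotomy, and from there to the limit.

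\subsection{Scattering networks and path measures}
Fix a finite set $G$ of orthogonal $d\times d$ matrices and an exponent
\[
b>\max\{d+1,\,3d/2\}.
\]
For $g\in C^2(\R^d)$, let $\|g\|_{(b)}=\max_{|\alpha|\le2}\sup_x(1+|x|)^b|\partial^\alpha g(x)|$.

\begin{definition}[Scattering pair, \cite{Mallat}]
Let $\cW_b$ be the set of pairs $(\psi,\phi)$ of finite $\|\cdot\|_{(b)}$-norm, with $\psi$ complex-valued and $\phi$ real-valued, such that $\wh\phi(0)=1$ and
\begin{equation}\label{eq:LP}
|\wh\phi(\omega)|^2=|\wh\phi(2\omega)|^2+\frac12\sum_{\gamma\in G}\bigl(|\wh\psi(\gamma^{-1}\omega)|^2+|\wh\psi(-\gamma^{-1}\omega)|^2\bigr).
\end{equation}
\end{definition}
The set $\cW_b$ is a complete metric space. Identity \eqref{eq:LP} is the Littlewood--Paley condition, and Mallat's decay exponent $b=d+2$ is allowed for $d\le3$. No admissibility condition will be needed.

For $\lambda=(j,\gamma)\in\Lambda=\Z\times G$, put $\psi_\lambda(x)=2^{-jd}\psi(2^{-j}\gamma^{-1}x)$, and call $j(\lambda)=j$ the \emph{scale} of $\lambda$. Let $\phi_J(x)=2^{-Jd}\phi(2^{-J}x)$ and $A_J(f)=\|f*\phi_J\|$, with $A_{-\infty}(f)=\|f\|$. Telescoping \eqref{eq:LP} gives
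\begin{equation}\label{eq:parseval}
A_J(f)^2=\sum_{j(\lambda)\ge J}\|f*\psi_\lambda\|^2,\qquad -\infty\le J<\infty.
\end{equation}
Set $U[\lambda]f=|f*\psi_\lambda|$. For a path $p=(\lambda_1,\dots,\lambda_n)$ of length $|p|=n$, write
\[
f_p=U[p]f=U[\lambda_n]\cdots U[\lambda_1]f,\qquad f_\emptyset=f.
\]
Let $\cP_J$ be the set of finite paths all of whose scales are less than $J$. The windowed scattering transform is $S_Jf=(S_J[p]f)_{p\in\cP_J}$, where $S_J[p]f=f_p*\phi_J$. It is measured in the norm of $\ell^2(\cP_J;L^2)$. Since the modulus is $1$-Lipschitz, iterating \eqref{eq:parseval} yields
\begin{equation}\label{eq:nonexp}
\sum_{|p|=n}\|f_p-h_p\|^2\le\|f-h\|^2,\qquad \|S_Jf-S_Jh\|\le\|f-h\|.
\end{equation}

\paragraph{Path measures.}
Let $\Omega=\Lambda^{\mathbb N}$. We write $q_n$ for the prefix of length $n$ of $q\in\Omega$, and $C(p)$ for the set of infinite paths with prefix $p$. By \eqref{eq:parseval} and Kolmogorov's extension theorem, there is a unique measure $\mu_f$ on $\Omega$ with
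\[
\mu_f(C(p))=\|f_p\|^2.
\]
It is unchanged when $f$ is translated. For the Dirac impulse $\delta$ we have $U[\lambda]\delta=|\psi_\lambda|$, and the same formula, for $p\neq\emptyset$, defines the $\sigma$-finite \emph{Dirac scattering measure} $\mu=\mu_\delta$.

By Lemma~\ref{lem:steps}, almost every path, for each of these measures, has scales that are unbounded above. Let $p_J(q)$ be the longest prefix of $q$ that lies in $\cP_J$, and put $C_J(p)=\{q:p_J(q)=p\}$. Then \eqref{eq:parseval} gives
\[
\mu_f(C_J(p))=A_J(f_p)^2=\|S_J[p]f\|^2,
\]
also for $f=\delta$. The $\sigma$-fields $\cF_J$ generated by $p_J$ increase with $J$ and generate the Borel sets up to null sets. We set $N_J=|p_{J+1}|-|p_J|$.

We use three standard facts on finite measures $\alpha,\beta$ and a refining, generating sequence of countable partitions with cells $C_n(q)\ni q$; see \cite[Section~4.3]{Durrett}. First, $\alpha(C_n(q))/\beta(C_n(q))$ converges $\beta$-a.e.\ to the density of the absolutely continuous part of $\alpha$. Second, the part of $\beta$ that is singular to $\alpha$ is the restriction of $\beta$ to the set where this limit is zero. Third, $\sum_C(\sqrt{\alpha(C)}-\sqrt{\beta(C)})^2$ converges to $H(\alpha,\beta)^2$. All three follow from martingale convergence for the bounded densities with respect to $\alpha+\beta$.

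The third fact and \eqref{eq:nonexp} give $H(\mu_f,\mu_h)\le\|f-h\|$. Applying this to $f_p$ and $h_p$, we get, for every Borel set $E\subseteq C(p)$,
\begin{equation}\label{eq:hell}
\bigl|\mu_f(E)^{1/2}-\mu_h(E)^{1/2}\bigr|\le\|f_p-h_p\|,\qquad
\int_{C(p)}\sqrt{d\mu_f\,d\mu_h}\ge\langle f_p,h_p\rangle.
\end{equation}

\begin{definition}[Normalized transform and Mallat's condition, {\cite[Section~3]{Mallat}}]\label{def:M}
For $f\in L^2$ and $q\in\Omega$, let
\[
\Sb_Jf(q)=\frac{\|S_J[p_J(q)]f\|}{\|S_J[p_J(q)]\delta\|},\qquad \Sb f(q)=\liminf_{J\to\infty}\Sb_Jf(q).
\]
We say that $f$ satisfies \emph{Mallat's condition} if there are sets $\mathcal E_J\subseteq\cP_J$, containing all paths at which $S_J[p]f$ or $S_J[p]\delta$ vanishes, such that, as $J\to\infty$,
\[
\sum_{p\in\mathcal E_J}\|S_J[p]f\|^2\to0,\qquad
\sup_{p\in\cP_J\setminus\mathcal E_J}\left\|\frac{S_J[p]f}{\|S_J[p]f\|}-\frac{S_J[p]\delta}{\|S_J[p]\delta\|}\right\|\to0.
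\]
\end{definition}
The convergence conjecture asserts this condition for integrable signals. We work throughout with signals of finite energy, and shall not need integrability.

\subsection{Localization along a random path}
Fix $a$ with $\max\{1,d/2\}<a<b-d$. For a constant $B\ge1$, to be chosen in the next lemma, let
\[
w_I(x)=\bigl(1+|x|/(B2^I)\bigr)^a,\qquad I\in\Z.
\]
As $w_0\psi_\lambda\in L^1$, the property $w_0y\in L^2$ is preserved by every $U[\lambda]$. The following lemma says that a step of scale $j$ increases the weighted energy by a relative amount of order $2^{j-I}$.

\begin{lemma}[Weighted energy]\label{lem:weight}
There is a $B\ge1$ such that, for all $y\ge0$ with $w_0y\in L^2$ and all $-\infty\le J<I$,
\[
\sum_{J\le j(\lambda)<I}\exp(-2^{j(\lambda)-I})\,\|w_IU[\lambda]y\|^2+\tfrac12A_I(w_Iy)^2\le A_J(w_Iy)^2.
\]
\end{lemma}
\begin{proof}
Write $w=w_I$ and $\varepsilon_j=2^{j-I}/B$. For $j<I$, the bound $(1+t)^a-1\le at(1+t)^{a-1}$ gives
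\[
|w(x)-w(x')|\le a\,\varepsilon_j\,w(x')\,(1+2^{-j}|x-x'|)^a.
\]
Since $b-a>d$, Lemma~\ref{lem:pos}(i) shows that, for $j=j(\lambda)$,
\[
\|w\,(y*\psi_\lambda)-(wy)*\psi_\lambda\|\le C\varepsilon_jA_j(wy).
\]
With $e_\lambda=\|(wy)*\psi_\lambda\|^2$, it follows that
\[
\|wU[\lambda]y\|^2\le(1+\varepsilon_j)e_\lambda+\frac{C_1}{|G|}\,\varepsilon_jA_j(wy)^2,
\]
where $C_1$ does not depend on $B$. Moreover, by \eqref{eq:parseval},
\[
\sum_{J\le j<I}\varepsilon_jA_j(wy)^2\le2\sum_{J\le j(\lambda)<I}\varepsilon_{j(\lambda)}e_\lambda+B^{-1}A_I(wy)^2.
\]
The sum in the statement is therefore at most
\[
\sum_{J\le j(\lambda)<I}\Bigl(e^{-B\varepsilon_{j(\lambda)}}(1+\varepsilon_{j(\lambda)})+2C_1\varepsilon_{j(\lambda)}\Bigr)e_\lambda+\frac{C_1}{B}A_I(wy)^2.
\]
Take $B=2+4C_1$. As $e^{-t}\le1-t/2$ on $[0,1]$, the coefficient of each $e_\lambda$ is at most $1$, and $C_1/B\le1/2$. The claim now follows from \eqref{eq:parseval}.
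\end{proof}

Let $p\in\cP_J$ and $I>J$. The possible values $p'$ of $p_I$ on $C_J(p)$ are $p$ itself and the paths $p\lambda p''$ with $J\le j(\lambda)<I$ and $p''\in\cP_I$. Let $\ell(p')$ be the sum of $2^{j-I}$ over the scales $j$ of the steps appended to $p$. Apply Lemma~\ref{lem:weight} to $y_p$, and then, with $-\infty$ in place of $J$, to its descendants. Telescoping gives, for every $m\ge1$,
\begin{equation}\label{eq:iterated}
\sum_{p'}e^{-\ell(p')}A_I(w_Iy_{p'})^2\le2A_J(w_Iy_p)^2,\qquad
\sum_{|p'|=|p|+m}e^{-\ell(p')}\|w_Iy_{p'}\|^2\le A_J(w_Iy_p)^2.
\end{equation}

We call a function \emph{localized} if it is nonnegative and bounded by a multiple of $(1+|x|)^{-b}$. Let $u,v$ be localized with $\|u\|=1$. Probabilities and expectations refer to $\mu_u$. With $p=p_J(q)$, define
\[
\rho_J=\frac{A_J(v_p)}{A_J(u_p)},\qquad
X_J=\frac{A_J(w_Ju_p)}{A_J(u_p)},\qquad
Y_J=\frac{A_J(w_Jv_p)}{A_J(u_p)},\qquad
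Z_J=Y_J+\rho_JX_J.
\]
Thus $\rho_J$ compares the sizes of the two signals, and $Z_J/\rho_J$ measures how far they extend beyond the window.

\begin{lemma}[Drift inequality]\label{lem:drift}
There are $t\in(0,1/2]$ and $C_2$ such that, for all $J\in\Z$ and $k\ge1$,
\[
\E[Z_{J+k}^t\mid\cF_J]\le C_2\,(\rho_J+2^{-ak}Z_J)^t.
\]
\end{lemma}
\begin{proof}
Put $I=J+k$ and $\ell=\ell(p_I)$. All constants in this proof are independent of $k$. We have $w_I\le C(1+2^{-ak}w_J)$. Lemma~\ref{lem:pos}(iii) and the first inequality in \eqref{eq:iterated} thus yield
\[
\E[e^{-\ell}Y_I^2\mid\cF_J]\le C(\rho_J+2^{-ak}Y_J)^2,\qquad
\E[e^{-\ell}X_I^2\mid\cF_J]\le C(1+2^{-ak}X_J)^2.
\]
Also $\E[\rho_I^2\mid\cF_J]\le\rho_J^2$, because $\rho_J^2=\mu_v(C_J(p))/\mu_u(C_J(p))$. By the Cauchy--Schwarz inequality,
\[
\E[e^{-\ell/2}Z_I\mid\cF_J]\le C(\rho_J+2^{-ak}Z_J).
\]
Next, $\ell\le\sum_{i=0}^{k-1}2^{i-k}N_{J+i}$, and the weights sum to less than one. By Lemma~\ref{lem:steps} and convexity, there is a $t\in(0,1/2]$ with $\E[e^{t\ell}\mid\cF_J]\le C$. The Cauchy--Schwarz and Jensen inequalities give
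\[
\E[Z_I^t\mid\cF_J]\le\E[e^{t\ell}\mid\cF_J]^{1/2}\;\E[e^{-\ell/2}Z_I\mid\cF_J]^{t},
\]
which proves the lemma.
\end{proof}

\subsection{Alignment or exponential decay}
Let $\sigma(u,v)$ be the mass of the part of $\mu_u$ that is singular to $\mu_v$. Define
\[
D_n(q)=\frac{\dist(u_{q_n},\R_+v_{q_n})^2}{\|u_{q_n}\|^2}\in[0,1].
\]
By \eqref{eq:nonexp} and the positive homogeneity of $U[\lambda]$, the sequence $D_n$ is a supermartingale. It therefore converges almost surely. For a finite path $p$, let $J(p)$ be the maximum of $0$ and the scales of $p$.

\begin{proposition}[Dichotomy]\label{prop:dich}
Let $u,v$ be localized with $\|u\|=1$, and let $0<a_0<b-d$. For $\mu_u$-a.e.\ $q$, exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $D_n(q)\to0$.
\item There is a $K<\infty$ such that every prefix $p$ of $q$ satisfies
\begin{equation}\label{eq:decay}
\bigl\|(2^{J(p)}+|x|)^{a_0}\,v_p\bigr\|\le K\|u_p\|\qquad\text{and}\qquad|p|\le K(1+J(p))^2.
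\end{equation}
\end{enumerate}
Alternative (b) has probability $\sigma(u,v)$, and $D_n\to1$ almost surely on it.
\end{proposition}
\begin{proof}
Choose the exponent $a$ of the preceding subsection larger than $a_0$, and let $a_0<a_1<a$. Let $\mathcal G$ be the event that, for some $M$, the inequalities $\rho_J>0$ and $Z_J\le M\rho_J$ hold for infinitely many $J\ge0$.

\emph{Step 1: (a) holds almost surely on $\mathcal G$.} Fix $0<\kappa<\min\{1,a-d/2\}$. Suppose that $\rho_J>0$ and $Z_J\le M\rho_J$. Let $p=p_J(q)$, and let $y$ be $u_p$ or $v_p$. Then $A_J(w_Jy)\le MA_J(y)$. Denote by $m_k$ the integral of $y$ over $2^J(k+[0,1)^d)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:pos},
\[
\int(1+2^{-J}|x|)^\kappa y(x)\,dx\le C\Bigl(\sum_k(1+|k|)^{2a}m_k^2\Bigr)^{1/2}\le CM\Bigl(\sum_km_k^2\Bigr)^{1/2}\le CM\|y\|_{L^1}.
\]
We also have $\|\psi_\lambda(\cdot-x)-\psi_\lambda\|\le C(2^{-j(\lambda)}|x|)^\kappa\|\psi_\lambda\|$. Hence, if $j(\lambda)\ge J+r$,
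\[
\bigl\|U[\lambda]y-\|y\|_{L^1}|\psi_\lambda|\bigr\|\le CM2^{-\kappa r}\,\|y\|_{L^1}\|\psi_\lambda\|.
\]
Both signals are then close to multiples of $|\psi_\lambda|$. Consequently, if $p_{J+r}=p_J$, then $D_{|p|+1}\le C(M2^{-\kappa r})^2$.

Fix integers $M,r\ge1$, and put $E_J=\{\rho_J>0,\ Z_J\le M\rho_J\}\in\cF_J$ and $E_J'=E_J\cap\{p_{J+r}=p_J\}$. By Lemma~\ref{lem:pos}(ii), $\Prob(E_J'\mid\cF_J)\ge c2^{-rd}$ on $E_J$. For each $J_0$, the conditional probability of $\bigcup_{I\ge J_0}E_I'$ given $\cF_J$ converges almost surely to the indicator of this union. So, almost surely, if $E_J$ occurs infinitely often, then so does $E_J'$. As $r$ is arbitrary and $D_n$ converges, we get $D_n\to0$ almost surely on $\mathcal G$.

\emph{Step 2: (b) holds almost surely off $\mathcal G$.} Choose $k$ with $C_2(2\cdot2^{-ak})^t\le2^{-a_1kt}$. By Lemma~\ref{lem:drift}, for each $J_0$ and on each atom of $\cF_{J_0}$, the sequence
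\[
(2^{a_1J}Z_J)^t\;\one\{\rho_I\le2^{-ak}Z_I\text{ for all }J_0\le I<J\},\qquad J=J_0,\,J_0+k,\,J_0+2k,\dots,
\]
is a nonnegative supermartingale. It is thus almost surely bounded. Off $\mathcal G$, all the indicators equal one when $J_0$ is large. Hence
\begin{equation}\label{eq:Zdecay}
\sup_{J\ge0}2^{a_1J}Z_J<\infty\qquad\text{almost surely off }\mathcal G.
\end{equation}

It remains to pass from the prefixes $p_J$ to all prefixes. For $J\ge1$, the prefixes $p$ of $q$ with $J(p)=J$ are $p^{(m)}=q_{|p_J|+m}$, where $1\le m\le N_J$. Use the second inequality in \eqref{eq:iterated} with $I=J+1$, for which $\ell(p^{(m)})\le m$. Together with Lemma~\ref{lem:pos}(iii), it gives
\[
\E\Biggl[\sum_{m=1}^{N_J}e^{-2m}\frac{\|w_{J+1}v_{p^{(m)}}\|^2}{\|u_{p^{(m)}}\|^2}\Biggm|\cF_J\Biggr]\le CZ_J^2.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely the sum is at most $J^2Z_J^2$ for all large $J$. Likewise, Lemma~\ref{lem:steps} gives $N_J\le C\log J$ for all large $J$. Therefore, almost surely,
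\[
\|w_{J+1}v_p\|\le J^CZ_J\|u_p\|
\]
for all prefixes $p$ with $J=J(p)$ large. Since $(2^J+|x|)^{a_0}\le C2^{a_0J}w_{J+1}(x)$ and $a_0<a_1$, the first inequality in \eqref{eq:decay} follows from \eqref{eq:Zdecay}. The second follows from $N_J\le C\log J$. The finitely many remaining prefixes are absorbed into $K$.

\emph{Step 3: identification of the singular part.} Let $\Sigma$ be the event $\|v_{q_n}\|/\|u_{q_n}\|\to0$. The restriction of $\mu_u$ to $\Sigma$ is its singular part, so $\Sigma$ agrees $\mu_u$-a.e.\ with a $\mu_v$-null set. The first inequality in \eqref{eq:hell}, applied to $u$ and $cv$ and minimized over $c\ge0$, gives $\Prob(\Sigma\mid q_n)\le D_n$. Hence $D_n\to1$ almost surely on $\Sigma$, and (a) fails there. On the other hand, (b) implies $q\in\Sigma$. Since almost every path satisfies (a) or (b), alternative (b) coincides with $\Sigma$ up to a null set.
\end{proof}

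\begin{corollary}\label{cor:gap}
Let $u,v\in L^2$ be nonnegative. Then
\begin{equation}\label{eq:gap}
\lim_{n\to\infty}\sum_{|p|=n}\bigl(\|u_p\|\|v_p\|-\langle u_p,v_p\rangle\bigr)=0.
\end{equation}
If $v$ is localized, then the sums $\sum_{|p|=n}\dist(u_p,\R_+v_p)^2$ decrease to $\sigma(u,v)$.
\end{corollary}
\begin{proof}
First let $u,v$ be localized with $\|u\|=1$. The sums in the second assertion equal $\E D_n$, which decreases to $\sigma(u,v)$. The sum in \eqref{eq:gap} equals $\E[R_n(1-\sqrt{1-D_n})]$, where $R_n=\|v_{q_n}\|/\|u_{q_n}\|$. The sequence $R_n$ converges almost surely and satisfies $\E R_n^2\le\|v\|^2$. By Proposition~\ref{prop:dich}, almost surely $R_n\to0$ or $D_n\to0$. Uniform integrability gives \eqref{eq:gap}.

The general case follows by homogeneity and density. Indeed, by \eqref{eq:nonexp}, the sum in \eqref{eq:gap} is continuous in $(u,v)$, uniformly in $n$. The square root of the second sum is $1$-Lipschitz in $u$. By \eqref{eq:hell}, so is $\sigma(u,v)^{1/2}$, because $\sigma(u,v)$ is the supremum of $\mu_u(\cN)$ over all $\mu_v$-null sets $\cN$.
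\end{proof}

\subsection{The translation-invariant limit}
We can now determine the limit of the scattering distance and realize it in a Hilbert space of functions on paths.

\begin{theorem}\label{thm:limit}
Let $(\psi,\phi)\in\cW_b$. For all $f,h\in L^2$,
\begin{equation}\label{eq:metric}
\lim_{J\to\infty}\|S_Jf-S_Jh\|=H(\mu_f,\mu_h).
\end{equation}
Moreover, there is a measure $\nu\perp\mu$, of arbitrarily small total mass, with the following property. Let $\mu^*=\mu+\nu$, and let $\Sb{}^*_Jf$ equal $(\mu_f(C_J(p))/\mu^*(C_J(p)))^{1/2}$ on $C_J(p)$. Then, for all $f,h\in L^2$, the functions $\Sb{}^*_Jf$ converge in $L^2(\mu^*)$ to a limit $\Sb{}^*f$ that is invariant under translations of $f$, and
\[
\|\Sb{}^*f\|_{L^2(\mu^*)}=\|f\|,\qquad\|\Sb{}^*f-\Sb{}^*h\|_{L^2(\mu^*)}=\lim_{J\to\infty}\|S_Jf-S_Jh\|.
\]
One can take $\nu=0$ if $\mu_f\ll\mu$ for all $f\in L^2$.
\end{theorem}
\begin{proof}
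We have $\|S_Jf-S_Jh\|^2\ge\sum_{p\in\cP_J}(\|S_J[p]f\|-\|S_J[p]h\|)^2$, and the right-hand side tends to $H(\mu_f,\mu_h)^2$. For the reverse inequality, apply \eqref{eq:nonexp} below each node of depth $n$ to get
\begin{equation}\label{eq:cut}
\|S_Jf-S_Jh\|^2\le\sum_{|p|<n}A_J(f_p-h_p)^2+\sum_{|p|=n}\|f_p-h_p\|^2.
\end{equation}
For fixed $n$, the first sum tends to zero as $J\to\infty$, by \eqref{eq:parseval} and dominated convergence. The second equals
\[
\sum_{|p|=n}(\|f_p\|-\|h_p\|)^2+2\sum_{|p|=n}\bigl(\|f_p\|\|h_p\|-\langle f_p,h_p\rangle\bigr).
\]
As $n\to\infty$, the first term here tends to $H(\mu_f,\mu_h)^2$. Split the last sum according to the first step $\lambda$. Each part is at most $\|f_\lambda\|\|h_\lambda\|$, which is summable, and tends to zero by \eqref{eq:gap}. This proves \eqref{eq:metric}.

Let $(f^k)_{k\ge1}$ be dense in the unit ball of $L^2$, and let $\nu$ be the part of $\varepsilon\sum_k2^{-k}\mu_{f^k}$ that is singular to $\mu$. By \eqref{eq:hell}, $\mu_f\ll\mu^*$ for every $f$. On each set $C(\lambda)$ the measure $\mu^*$ is finite, so $\Sb{}^*_Jf$ converges $\mu^*$-a.e.\ to $\Sb{}^*f=(d\mu_f/d\mu^*)^{1/2}$. The limit has norm $\|f\|$, and each $\Sb{}^*_Jf$ has norm at most $\|f\|$. The convergence therefore holds in norm. Finally, $\|\Sb{}^*f-\Sb{}^*h\|_{L^2(\mu^*)}=H(\mu_f,\mu_h)$ by definition.
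\end{proof}

\begin{remark}
By \eqref{eq:metric}, the limiting distance depends on a signal only through the numbers $\|U[p]f\|$. For example, if $\wh\psi$ is real, then $f$ and $f(-\,\cdot)$ have the same path measure, so their windowed scattering distance tends to zero.
\end{remark}

The next result shows that the failure of Mallat's condition is measured exactly by the energy missing from $\Sb f$. Let
\[
\sigma(f)=\sum_{\lambda\in\Lambda}\sigma(U[\lambda]f,|\psi_\lambda|),
\]
which is the mass of the part of $\mu_f$ that is singular to $\mu$.

\begin{theorem}\label{thm:defect}
For every $(\psi,\phi)\in\cW_b$ and every $f\in L^2$,
\begin{equation}\label{eq:defect}
\lim_{J\to\infty}\sum_{p\in\cP_J}\dist(S_J[p]f,\R_+S_J[p]\delta)^2=\sigma(f)=\|f\|^2-\|\Sb f\|_{L^2(\mu)}^2.
\end{equation}
In particular, Mallat's condition for $f$, the relation $\mu_f\ll\mu$, and the identity $\|\Sb f\|_{L^2(\mu)}=\|f\|$ are equivalent.
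\end{theorem}
\begin{proof}
The function $(\Sb f)^2$ is the density of the absolutely continuous part of $\mu_f$, which gives the second equality. Denote the sum in \eqref{eq:defect} by $\Delta_J$. Let $\cN$ be $\mu$-null, $p\in\cP_J$, and $c\ge0$. By \eqref{eq:hell} and \eqref{eq:parseval},
\[
\mu_f(\cN\cap C_J(p))\le\sum_{j(\lambda)\ge J}\|f_{p\lambda}-c\,\delta_{p\lambda}\|^2\le\|S_J[p]f-cS_J[p]\delta\|^2.
\]
This includes $p=\emptyset$, since for finite $J$ the identity \eqref{eq:parseval} also holds for $f-c\delta$. Minimizing over $c$ and summing over $p$ gives $\sigma(f)\le\Delta_J$.

Conversely, argue as in \eqref{eq:cut}, with one constant $c$ for each node of depth $n\ge1$. This gives
\[
\limsup_{J\to\infty}\Delta_J\le\sum_{|p|=n}\dist(f_p,\R_+\delta_p)^2.
\]
By Corollary~\ref{cor:gap} and dominated convergence over the first step, the right-hand side tends to $\sigma(f)$ as $n\to\infty$. This proves \eqref{eq:defect}.

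For unit vectors $x,y$, we have $\frac12\|x-y\|\le\dist(x,\R_+y)\le\|x-y\|$. Mallat's condition thus implies $\Delta_J\to0$, and the converse follows from Markov's inequality.
\end{proof}

\section{Application: Mallat's conjecture for generic wavelets}\label{sec:generic}
By Theorem~\ref{thm:defect}, the conjecture asks that the singular mass vanish. We show that this mass can be reduced by arbitrarily small changes of the wavelet, and then apply Baire's theorem.

\subsection{Two families of wavelets}
Let $b'>b+d$. The following two families $\cD\subseteq\cW_{b'}$ will be treated together.

\paragraph{Prescribed magnitude response.}
Let $(\psi_0,\phi_0)\in\cW_{b'}$ be such that $\wh\psi_0\ne0$ almost everywhere on some nonempty open cone. For an analytic wavelet on the line, that is, one with $\wh\psi_0=0$ on $(-\infty,0]$, this is the hypothesis of \cite[Section~3]{Mallat} that $|\wh\psi_0(\omega)|+|\wh\psi_0(-\omega)|\neq0$ almost everywhere. Put
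\[
\cD_{\rm ph}=\bigl\{(\psi,\phi_0):\wh\psi=e^{i\vartheta}\wh\psi_0,\ \vartheta\in C_c^\infty(\R^d;\R)\bigr\}.
\]
Every pair in the closure of $\cD_{\rm ph}$ has magnitude response $|\wh\psi_0|$. Analyticity, and admissibility in the sense of \cite[Theorem~2.6]{Mallat}, are therefore inherited from $\psi_0$.

\paragraph{Real perturbations of the cubic spline.}
Let $d=1$, $G=\{1\}$, $b=3$, and $b'=5$. The centered analytic cubic spline wavelet of \cite{Mallat} is given by
\[
\wh\psi_0(\omega)=\one_{\{\omega>0\}}\,\omega^{-4}\sin^8(\omega/4)\,P(\omega),
\]
with $P$ smooth, positive, and periodic. This is the formula for the Battle--Lemari\'e wavelet in \cite[Chapter~7]{Tour}, restricted to positive frequencies. The associated $\phi_0$ is an even, exponentially decaying cubic spline. For $0\le k\le2$, the function $\omega^k\wh\psi_0$ is integrable and its fifth derivative is a finite measure. Hence $(\psi_0,\phi_0)\in\cW_5$, and this pair also qualifies for the first family. Note that $|\wh\psi_0(2\omega)|\le C_0|\wh\psi_0(\omega)|$ for a constant $C_0$.

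Let $\cD_{\rm re}$ consist of all $(\psi,\phi)\in\cW_5$ with $\wh\psi=m\wh\psi_0$ and $\wh\phi=\widetilde m\wh\phi_0$, where $m$ and $\widetilde m$ are smooth, positive, and equal to one outside a compact set. Every wavelet in the closure of $\cD_{\rm re}$ is analytic and has a real Fourier transform, as is the convention in \cite{Mallat}.

\medskip
In both families one can add to the wavelet a distant echo with high carrier frequency and almost any envelope. Below, $k$ ranges over $\{\pm1,\pm2\}$, and $\mathbf e$ is the first coordinate vector.

\begin{lemma}[Echoes]\label{lem:echo}
Let $\cD$ be $\cD_{\rm ph}$ or $\cD_{\rm re}$. There is a constant $N_*$, depending only on $\cD$, with the following property. Let $(\psi,\phi)\in\cD$, and let $u\ge0$ be a Schwartz function with $\|u\|=1$ and $\wh u$ compactly supported. Then there is a $C_u$ such that, for all $\varepsilon\in(0,1)$ and all sufficiently large $R$, there are functions $g_k$ with $\|g_k\|_{(b')}<\infty$ satisfying the following.
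\begin{enumerate}[label=(\roman*)]
\item $\||g_1|-u\|\le\varepsilon$ and $\sum_k\|g_k\|\le N_*$.
\item $\sum_k|\wh g_k(\omega)|\le C_u$, and this sum vanishes unless $|\omega|$ or $2|\omega|$ is within $C_u$ of $R$.
\item Let $b_1>b$ and $\eta=L^{-b_1}$. For large $L$ there are pairs $(\psi',\phi')\in\cD$, converging to $(\psi,\phi)$ in $\cW_b$ as $L\to\infty$, such that
\[
|\wh{\psi'}-\wh\psi|\le2\eta\sum_k|\wh g_k|,\qquad
\Bigl\|\psi'-\psi-\eta\sum_kg_k(\cdot-kL\mathbf e)\Bigr\|=O(\eta^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let the open ball $B(0,r)$ contain the support of $\wh u$. For large $R$ there is a $\xi$ with $|\xi|=R$ such that the open set $O=B(\xi,r)\cap\{\wh\psi\ne0\}$ has full measure in $B(\xi,r)$. Cut off the function $\wh u(\cdot-\xi)/\wh\psi$ to a large compact subset of $O$ and mollify it. This produces $\beta_1\in C_c^\infty(O)$ such that the function $g_1$ with $\wh g_1=\beta_1\wh\psi$ satisfies
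\[
\|g_1-e^{i\xi\cdot x}u\|\le\varepsilon,\qquad|\wh g_1|\le\|\wh u\|_\infty+1.
\]
We shall choose the remaining $\beta_k\in C_c^\infty$ and a function $F(t)=1+t+O(t^2)$, holomorphic near zero, and set
\[
\wh g_k=\beta_k\wh\psi,\qquad\Theta_L(\omega)=\sum_k\beta_k(\omega)e^{-ikL\omega_1},\qquad\wh{\psi'}=F(\eta\Theta_L)\,\wh\psi.
\]

For $\cD_{\rm ph}$, take $\beta_{-1}=-\overline{\beta_1}$, $\beta_{\pm2}=0$, $F=\exp$, and $\phi'=\phi$. Then $\Theta_L$ is purely imaginary, so $(\psi',\phi')\in\cD_{\rm ph}$.

For $\cD_{\rm re}$, let $R$ be so large that $\wh\psi=\wh\psi_0$ on $O$ and on $O/2$. This function has no zeros on $O/2$. Take $F(t)=\sqrt{1+2t}$ and
\[
\beta_{-1}=\overline{\beta_1},\qquad\beta_{\pm2}(\omega)=-\beta_{\pm1}(2\omega)\,\wh\psi(2\omega)^2/\wh\psi(\omega)^2.
\]
Then $|\wh g_{\pm2}(\omega)|\le C_0|\wh g_1(2\omega)|$. With $E(\omega)=2\eta\,\wh\psi(\omega)^2\operatorname{Re}(\beta_1(\omega)e^{-iL\omega})$, we have
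\[
\tfrac12\wh{\psi'}(\omega)^2=\tfrac12\wh\psi(\omega)^2+E(\omega)-E(2\omega).
\]
Define $\wh{\phi'}=F\bigl(E(|\cdot|)/(2\wh\phi^2)\bigr)\,\wh\phi$. The multiplier is smooth, because $\wh\phi^2\ge\wh\psi^2/2>0$ on $O$. As $\wh{\phi'}(\omega)^2=\wh\phi(\omega)^2+E(|\omega|)$, identity \eqref{eq:LP} is preserved, and $(\psi',\phi')\in\cD_{\rm re}$ for small $\eta$.

In both cases, (i), (ii), and the two estimates in (iii) follow from the construction. To check convergence, note that the inverse Fourier transform of $\eta\Theta_L$ has norm $O(\eta L^b)=o(1)$ in the convolution algebra $L^1((1+|x|)^bdx)$. This algebra acts boundedly on functions of finite $\|\cdot\|_{(b)}$-norm. Expanding $F$ in a power series gives $\|\psi'-\psi\|_{(b)}\to0$. The same argument applies to $\phi'$.
\end{proof}

\subsection{Reducing the singular mass}
Fix $u$ as in Lemma~\ref{lem:echo}. Write $s(\psi)=\sigma(u,|\psi|)$, computed in the network with wavelet $\psi$.

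\begin{proposition}\label{prop:reduce}
For every $(\psi,\phi)\in\cD$ and every neighborhood $V$ of $(\psi,\phi)$ in $\cW_b$,
\[
\inf\{s(\psi'):(\psi',\phi')\in V\cap\cD\}\le s(\psi)-s(\psi)^2/N_*^2.
\]
\end{proposition}
\begin{proof}
Put $s=s(\psi)$ and $v=|\psi|$, and fix $\varepsilon\in(0,1)$. Choose exponents with
\[
b<b_1<a_0<b'-d,\qquad b_1/a_0<\alpha<1.
\]
We shall choose $K$, $m$, and $R$ in this order, and then let $L\to\infty$. Constants denoted by $C$ do not depend on $\varepsilon,K,m,R,L$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ with everything else fixed.

\emph{Step 1: a tree of singular paths.} Apply Proposition~\ref{prop:dich} with $b'$ in place of $b$. Let $\cT_n$ be the set of paths of length $n$ all of whose prefixes, including the path itself, satisfy \eqref{eq:decay}. The sets $T_n=\bigcup_{p\in\cT_n}C(p)$ decrease to a set $T_\infty$. We first take $K$ and then $m$ so large that
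\begin{equation}\label{eq:choices}
s-\varepsilon\le\mu_u(T_\infty)\le s,\qquad\mu_u(T_m\setminus T_\infty)\le\varepsilon^2,\qquad\E[D_m\one_{\Omega\setminus T_m}]\le2\varepsilon.
\end{equation}
The last requirement can be met because $\E[D_m\one_{\Omega\setminus T_\infty}]\to s-\mu_u(T_\infty)$.

For a family of functions $(y_p)$, write $[y_p]_n=(\sum_{p\in\cT_n}\|y_p\|^2)^{1/2}$. By \eqref{eq:decay},
\begin{equation}\label{eq:vsmall}
[v_p]_n\le K\,2^{-a_0(\sqrt{n/K}-1)},
\end{equation}
which is summable in $n$. Let $E_R$ be the set of $\omega$ such that $2^j|\omega|$ is within $C_u$ of $R$ for some $j\in\Z$. The measure of $E_R$ inside any fixed ball tends to zero as $R\to\infty$. By \eqref{eq:vsmall} and dominated convergence, we can fix a large $R$ with
\begin{equation}\label{eq:tau}
\sum_{n\ge0}\tau_n\le\varepsilon,\qquad\text{where }\tau_n^2=\sum_{p\in\cT_n}\int_{E_R}|\wh{v_p}(\omega)|^2\,d\omega.
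\end{equation}

Take $g_k$, $\eta=L^{-b_1}$, and $(\psi',\phi')$ from Lemma~\ref{lem:echo}. Denote by $U'$ and $\mu'$ the propagators and path measures of the perturbed network. Subscripts $p$ on $u$, $v$, and $z$ continue to refer to the unperturbed network. Put
\[
v'=|\psi'|,\qquad z=\Bigl|\sum_kg_k(\cdot-kL\mathbf e)\Bigr|,\qquad n_L=\lceil(\log L)^3\rceil,
\]
so that $\|z\|\le N_*$. Parts (ii) and (iii) of Lemma~\ref{lem:echo} give
\begin{equation}\label{eq:filterdiff}
\sum_\lambda|\wh{\psi'_\lambda}-\wh{\psi_\lambda}|^2\le C\eta^2\one_{E_R}.
\end{equation}
By induction on $n$, it follows that, for all $y\in L^2$,
\begin{equation}\label{eq:netdiff}
\Bigl(\sum_{|p|=n}\|U'[p]y-U[p]y\|^2\Bigr)^{1/2}\le C\eta n\|y\|.
\end{equation}
In particular, $\mu'_u(E)=\mu_u(E)+o(1)$, uniformly over unions $E$ of cylinders of length $n_L$.

\emph{Step 2: the echo hardly overlaps the original response.} We claim that
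\begin{equation}\label{eq:overlap}
\sum_{n=0}^{n_L}[\min\{v_p,\eta z_p\}]_n=o(\eta).
\end{equation}
Let $J_*=\lceil\alpha\log_2L\rceil$. Let $\chi\colon\R^d\to[0,1]$ be $(4/L)$-Lipschitz, equal to one for $|x|\le L/4$, and zero for $|x|\ge L/2$. Consider $p\in\cT_n$. If $J(p)\ge J_*$, then \eqref{eq:decay} gives $\|v_p\|\le KL^{-\alpha a_0}\|u_p\|$. Otherwise $p\in\cP_{J_*}$, and
\[
\|\min\{v_p,\eta z_p\}\|\le\|\one_{\{|x|>L/4\}}v_p\|+\eta\|\chi z_p\|\le K(L/4)^{-a_0}\|u_p\|+\eta\|\chi z_p\|.
\]
By Young's inequality, $\|\chi\,U[\lambda]y-U[\lambda](\chi y)\|\le C2^{j(\lambda)}L^{-1}\|y\|$. Summing the squares over $j(\lambda)<J_*$ and using induction on $n$, we obtain
\[
\Bigl(\sum_{p\in\cP_{J_*},\,|p|=n}\|\chi z_p\|^2\Bigr)^{1/2}\le\|\chi z\|+CnL^{\alpha-1}\|z\|.
\]
The decay of the $g_k$ gives $\|\chi z\|=O(L^{-1})$. The sum in \eqref{eq:overlap} is thus $O(n_LL^{-\alpha a_0}+\eta n_L^2L^{\alpha-1})$. This is $o(\eta)$, because $\alpha a_0>b_1$ and $\alpha<1$.

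\emph{Step 3: on the tree, only the echo survives.} Let $r_p=U'[p]v'-v_p-\eta z_p$. We use the inequality
\[
\bigl||\zeta_1+\zeta_2|-|\zeta_1|-|\zeta_2|\bigr|\le2\min\{|\zeta_1|,|\zeta_2|\},\qquad\zeta_1,\zeta_2\in\mathbb C.
\]
At the root, it gives $\|r_\emptyset\|\le O(\eta^2)+2\|\min\{v,\eta z\}\|$. At the other nodes,
\[
(U'[p]v')*\psi'_\lambda=r_p*\psi'_\lambda+(v_p+\eta z_p)*(\psi'_\lambda-\psi_\lambda)+v_p*\psi_\lambda+\eta\,z_p*\psi_\lambda,
\]
and hence
\[
|r_{p\lambda}|\le|r_p*\psi'_\lambda|+|(v_p+\eta z_p)*(\psi'_\lambda-\psi_\lambda)|+2\min\{v_{p\lambda},\eta z_{p\lambda}\}.
\]
Each path in $\cT_{n+1}$ extends a path in $\cT_n$. Using \eqref{eq:parseval} for $\psi'$, together with \eqref{eq:filterdiff}, we find
\[
[r_p]_{n+1}\le[r_p]_n+C\eta\tau_n+C\eta^2+2[\min\{v_p,\eta z_p\}]_{n+1}.
\]
Summation, \eqref{eq:tau}, and \eqref{eq:overlap} give $[r_p]_{n_L}\le\eta(C\varepsilon+o(1))$. Moreover, $[v_p]_{n_L}=o(\eta)$ by \eqref{eq:vsmall}. With \eqref{eq:netdiff}, we conclude that
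\begin{equation}\label{eq:survive}
\bigl[\eta^{-1}U'[p]v'-U'[p]z\bigr]_{n_L}\le C\varepsilon+o(1).
\end{equation}
Let $\cN$ be a $\mu'_{v'}$-null set with $\mu'_u(\cN)=s(\psi')$. Apply the first inequality in \eqref{eq:hell} to $z$ and $v'/\eta$ on each cylinder of $T_{n_L}$. By \eqref{eq:survive},
\begin{equation}\label{eq:znull}
\mu'_z(\cN\cap T_{n_L})^{1/2}\le C\varepsilon+o(1).
\end{equation}

\emph{Step 4: the echo recovers part of the lost mass.} Put $\mathcal A(E)=\int_E\sqrt{d\mu'_u\,d\mu'_z}$ and $\widetilde z=z(\cdot+L\mathbf e)$. Since $\mu'_{\widetilde z}=\mu'_z$, the second inequality in \eqref{eq:hell} gives
\[
\mathcal A(T_m)\ge\sum_{p\in\cT_m}\langle U'[p]u,U'[p]\widetilde z\rangle.
\]
The functions $\widetilde z$ converge boundedly and pointwise to $|g_1|$, and $\psi'\to\psi$ in $L^1$. Hence, for each $p$, we have $U'[p]\widetilde z\to U[p]|g_1|$ and $U'[p]u\to u_p$ pointwise. All these functions are nonnegative. Fatou's lemma, \eqref{eq:nonexp}, and Lemma~\ref{lem:echo}(i) yield
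\[
\liminf_{L\to\infty}\mathcal A(T_m)\ge\sum_{p\in\cT_m}\langle u_p,U[p]|g_1|\rangle\ge\mu_u(T_m)-\varepsilon\ge s-2\varepsilon.
\]
For an upper bound, cover $T_m$ by $T_m\setminus T_{n_L}$, $\cN\cap T_{n_L}$, and $T_m\setminus\cN$, and apply the Cauchy--Schwarz inequality on each set. The first has $\mu'_u$-measure at most $\varepsilon^2+o(1)$, by \eqref{eq:choices} and \eqref{eq:netdiff}. The second is controlled by \eqref{eq:znull}. Thus
\[
\mathcal A(T_m)\le C\varepsilon+o(1)+N_*\,\mu'_u(T_m\setminus\cN)^{1/2}.
\]
The two bounds give $\mu'_u(T_m\setminus\cN)\ge s^2/N_*^2-C\varepsilon-o(1)$. As $\mu'_u(T_m)\le s+\varepsilon^2+o(1)$, it follows that
\begin{equation}\label{eq:inside}
\mu'_u(\cN\cap T_m)\le s-s^2/N_*^2+C\varepsilon+o(1).
\end{equation}

\emph{Step 5: little mass is lost elsewhere.} By \eqref{eq:hell},
\[
\mu'_u(\cN\setminus T_m)\le\sum_{p\in\Lambda^m\setminus\cT_m}\dist(U'[p]u,\R_+U'[p]v')^2
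=\mu'_u(\Omega\setminus T_m)-\sum_{p\in\Lambda^m\setminus\cT_m}\frac{\langle U'[p]u,U'[p]v'\rangle^2}{\|U'[p]v'\|^2}.
\]
For each $p$, we have $U'[p]u\to u_p$ and $U'[p]v'\to v_p$ in $L^2$. By Fatou's lemma and \eqref{eq:choices}, the upper limit of the right-hand side is at most $\E[D_m\one_{\Omega\setminus T_m}]\le2\varepsilon$. Adding \eqref{eq:inside} gives
\[
s(\psi')\le s-s^2/N_*^2+C\varepsilon+o(1).
\]
Since $(\psi',\phi')\in V\cap\cD$ for large $L$ and $\varepsilon$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Generic convergence}
It remains to combine this reduction with the semicontinuity supplied by Corollary~\ref{cor:gap}.

\begin{theorem}\label{thm:generic}
Let $\cD$ be $\cD_{\rm ph}$ or $\cD_{\rm re}$, and let $\overline{\cD}$ be its closure in $\cW_b$. For all pairs in a residual subset of $\overline{\cD}$, every $f\in L^2$ satisfies Mallat's condition. For these pairs and all $f,h\in L^2$, the functions $\Sb_Jf$ converge to $\Sb f$ in $L^2(\mu)$, and
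\[
\|\Sb f\|_{L^2(\mu)}=\|f\|,\qquad\|\Sb f-\Sb h\|_{L^2(\mu)}=\lim_{J\to\infty}\|S_Jf-S_Jh\|.
\]
\end{theorem}
\begin{proof}
Fix $u$ as in Lemma~\ref{lem:echo}. By Corollary~\ref{cor:gap}, with $v=|\psi|$,
\[
s(\psi)=\inf_n\Bigl(1-\sum_{|p|=n}\frac{\langle u_p,v_p\rangle^2}{\|v_p\|^2}\Bigr).
\]
Each summand is a nonnegative lower semicontinuous function on $\cW_b$. Hence $s$ is upper semicontinuous, and the sets $\{s<1/k\}$, $k\geq1$, are open in $\overline{\cD}$.

These sets are also dense. Indeed, let $V$ be an open set that meets $\overline{\cD}$, and let $s_*$ be the infimum of $s$ over $V\cap\cD$. Proposition~\ref{prop:reduce}, applied along a minimizing sequence, gives $s_*\le s_*-s_*^2/N_*^2$. Thus $s_*=0$. By Baire's theorem, $\sigma(u,|\psi|)=0$ on a residual subset of $\overline{\cD}$.

The same holds for $\sigma(u,|\psi_{(0,\gamma)}|)$, for each $\gamma\in G$. To see this, replace $\psi$ by $\psi\circ\gamma^{-1}$ and $G$ by $G\gamma^{-1}$, which changes neither the network nor the hypotheses on the family.

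The functions $u$ allowed in Lemma~\ref{lem:echo} are dense among the nonnegative unit vectors of $L^2$. One obtains them by truncating, convolving with a nonnegative band-limited Schwartz approximate identity, and normalizing. Intersect the residual sets over a countable dense collection of such $u$ and over $\gamma\in G$. As $\sigma(u,v)^{1/2}$ is homogeneous and Lipschitz in $u$, every pair in the intersection satisfies $\sigma(u,|\psi_{(0,\gamma)}|)=0$ for all nonnegative $u\in L^2$ and all $\gamma$. Dilating both functions by a power of two only shifts the scales of all paths. Therefore $\sigma(u,|\psi_\lambda|)=0$ for all $\lambda\in\Lambda$, and so $\sigma(f)=0$ for all $f\in L^2$. The assertions now follow from Theorem~\ref{thm:defect} and from Theorem~\ref{thm:limit} with $\nu=0$.
\end{proof}

Since residual sets are dense, the theorem applies arbitrarily close to the wavelet used in the numerical experiments of \cite{Mallat}.

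\begin{corollary}
Let $(\psi_0,\phi_0)$ be the analytic cubic spline pair. Each of its neighborhoods in $\cW_3$ contains pairs with analytic wavelet $\psi$ for which Mallat's condition holds for every $f\in L^2(\R)$. One may require either that $|\wh\psi|=|\wh\psi_0|$ and $\phi=\phi_0$, or that $\wh\psi$ be real.
\end{corollary}

For the spline itself, Theorems~\ref{thm:limit} and~\ref{thm:defect} apply, but we have not shown that $\sigma(f)=0$. Proposition~\ref{prop:dich} restricts how this could fail. For compactly supported $f$, almost every path carrying lost energy must satisfy $\|U[p]\delta\|=O(2^{-a_0J(p)}\|U[p]f\|)$ along its nonempty prefixes $p$, for every $a_0<4$.

\appendix
\section{Estimates for nonnegative signals}\label{app}
For nonnegative signals, the norm after low-pass filtering is comparable to a norm of local averages. For $0\le y\in L^2$, let
\[
M_j(y)^2=2^{-jd}\sum_{k\in\Z^d}\Bigl(\int_{2^j(k+[0,1)^d)}y(x)\,dx\Bigr)^2.
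\]

\begin{lemma}\label{lem:pos}
For all $0\le y\in L^2$ and $j\in\Z$, we have $cM_j(y)\le A_j(y)\le CM_j(y)$. Moreover, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $|g(x)|\le2^{-jd}(1+2^{-j}|x|)^{-\beta}$ with $\beta>d$, then $\|y*g\|\le C_\beta A_j(y)$.
\item $A_{j+r}(y)^2\ge c2^{-rd}A_j(y)^2$ for all integers $r\ge0$.
\item If $y\le y_1+y_2$ with $y_1,y_2\ge0$, then $A_j(y)\le C(A_j(y_1)+A_j(y_2))$.
\end{enumerate}
\end{lemma}
\begin{proof}
By dilation, assume $j=0$. Let $m_k$ be the integral of $y$ over $k+[0,1)^d$. For $g$ as in (i) and $x\in n+[0,1)^d$, we have $|y*g(x)|\le C_\beta\sum_km_k(1+|n-k|)^{-\beta}$. Young's inequality on $\Z^d$ gives $\|y*g\|\le C_\beta M_0(y)$. In particular, $A_0(y)\le CM_0(y)$.

Choose a Schwartz function $\zeta\ge0$, with $\zeta\ge1$ on $[-1,1]^d$, whose Fourier transform is supported in a ball on which $|\wh\phi|\ge1/2$. The square of a slowly varying real band-limited function will do. Then $y*\zeta\ge m_k$ on $k+[0,1)^d$, and so
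\[
M_0(y)\le\|y*\zeta\|\le2\|\wh\zeta\|_\infty A_0(y).
\]
This proves the equivalence and (i). Parts (ii) and (iii) hold for $M_j$ with constant one, and hence for $A_j$.
\end{proof}

The second lemma bounds the number of steps spent at each scale. Its first assertion is norm preservation at fixed $J$, for which see \cite{Mallat,Getter}. Exponential bounds of the kind \eqref{eq:expdecay} were obtained in \cite{Waldspurger,WGB,FG} under other hypotheses on the filters. We include a proof in the present setting.

\begin{lemma}\label{lem:steps}
For every $f\in L^2$, the scales of $\mu_f$-almost every path are unbounded above. There are $C$ and $\theta<1$ such that, for all $u\ge0$ with $\|u\|=1$, under $\mu_u$,
\[
\Prob(N_J>m\mid\cF_J)\le C\theta^m,\qquad J\in\Z,\ m\ge0.
\]
\end{lemma}
\begin{proof}
For $0\le y\in H^1(\R^d)$, put $\Pi(y)=\|y\|\,\|\nabla y\|$. Since $1-|\wh\phi(\omega)|^2\le C_3|\omega|$,
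\begin{equation}\label{eq:high}
\sum_{j(\lambda)<J}\|U[\lambda]y\|^2=\|y\|^2-A_J(y)^2\le C_32^J\Pi(y).
\end{equation}
We claim that, for some $\theta<1$ independent of $y$,
\begin{equation}\label{eq:contract}
\sum_\lambda\Pi(U[\lambda]y)\le\theta\,\Pi(y).
\end{equation}
Assume $\|y\|=1$ and write $\Pi=\Pi(y)$. Choose $J_0$ with $1/4<C_32^{J_0}\Pi\le1/2$. Let $J=J_0+r$ and $\tau=A_J(y)^2$. By \eqref{eq:high} and Lemma~\ref{lem:pos}(ii), $\tau\ge c2^{-rd}$. By Lemma~\ref{lem:pos}(i),
\[
\sum_{j(\lambda)\ge J}\|y*\nabla\psi_\lambda\|^2\le C\sum_{j\ge J}4^{-j}A_j(y)^2\le C4^{-r}\Pi^2\tau\le\Pi^2\tau/16,
\]
once $r$ is a sufficiently large constant. The sum of $\|y*\nabla\psi_\lambda\|^2$ over all $\lambda$ equals $\Pi^2$, and $|\nabla U[\lambda]y|\le|y*\nabla\psi_\lambda|$ almost everywhere. Applying the Cauchy--Schwarz inequality separately to $j(\lambda)\ge J$ and to $j(\lambda)<J$ gives
\[
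\sum_\lambda\Pi(U[\lambda]y)\le\Pi\,\bigl(\tau/4+\sqrt{1-\tau}\bigr)\le\Pi\,(1-\tau/4).
\]
This proves \eqref{eq:contract}. Using it for $m-1$ steps and \eqref{eq:high} for the last step, we get
\begin{equation}\label{eq:expdecay}
\sum_{p\in\cP_J,\,|p|=m}\|y_p\|^2\le C_32^J\theta^{m-1}\Pi(y),\qquad m\ge1.
\end{equation}

Apply \eqref{eq:expdecay} to each $y=U[\lambda]f\in H^1(\R^d)$ and let $m\to\infty$. This shows that the paths with all scales below $J$ form a $\mu_f$-null set, which is the first assertion.

For the second, let $p\in\cP_J$ and $m\ge1$. The event $\{p_J=p,\ N_J>m\}$ is the union of the cylinders $C(p\lambda p')$ with $j(\lambda)=J$, $p'\in\cP_{J+1}$, and $|p'|=m$. For such $\lambda$, Lemma~\ref{lem:pos}(i) gives $\Pi(U[\lambda]u_p)\le C2^{-J}A_J(u_p)^2$. By \eqref{eq:expdecay}, the event has measure at most $C\theta^mA_J(u_p)^2=C\theta^m\mu_u(C_J(p))$.
\end{proof}

\begin{thebibliography}{99}
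\bibitem{Bochi} J.~Bochi, Genericity of zero Lyapunov exponents, \emph{Ergodic Theory Dynam. Systems} 22 (2002), 1667--1696.
\bibitem{BM} J.~Bruna and S.~Mallat, Invariant scattering convolution networks, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 35 (2013), 1872--1886.
\bibitem{Durrett} R.~Durrett, \emph{Probability: Theory and Examples}, 5th ed., Cambridge University Press, 2019.
\bibitem{FG} H.~F\"uhr and M.~Getter, Energy propagation in scattering convolution networks can be arbitrarily slow, arXiv:2406.05121, 2024.
\bibitem{Getter} M.~Getter, Universal admissibility for scattering transforms, arXiv:2608.18064, 2026.
\bibitem{GT} M.~Getter and S.~I.~Trapasso, On Mallat's conjecture for path continuity in nonwindowed wavelet scattering, arXiv:2612.01627, 2026.
\bibitem{MK} H.~Maassen and B.~K\"ummerer, Purification of quantum trajectories, in \emph{Dynamics \& Stochastics}, IMS Lecture Notes Monogr. Ser. 48 (2006), 252--261.
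\bibitem{Tour} S.~Mallat, \emph{A Wavelet Tour of Signal Processing}, 3rd ed., Academic Press, 2009.
\bibitem{Mallat} S.~Mallat, Group invariant scattering, \emph{Comm. Pure Appl. Math.} 65 (2012), 1331--1398.
\bibitem{MT} S.~Meyn and R.~L.~Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.
\bibitem{Waldspurger} I.~Waldspurger, Exponential decay of scattering coefficients, in \emph{Proc. Int. Conf. Sampling Theory and Applications}, 2017, 143--146.
\bibitem{WGB} T.~Wiatowski, P.~Grohs, and H.~B\"olcskei, Energy propagation in deep convolutional neural networks, \emph{IEEE Trans. Inform. Theory} 64 (2018), 4819--4842.
\end{thebibliography}

\end{document}
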